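# Observer-Based Leader-Follower Tracking from One Bit per Follower: A Single Controller for All Leader-Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Followers that estimate their leader's input can track it through persistent maneuvers, but existing input observers rely on real-valued measurements and messages. This paper asks how little information is enough. The followers are chains of $n$ integrators with unknown constant positive input gains, and the leader's input has a bounded rate of change with an unknown bound. A follower sends no messages and measures no magnitudes. It receives one bit, which tells whether it is ahead of or behind a weighted average of its neighbors.

We construct an observer-based controller that is designed from $n$ and a time scale $h$, with no knowledge of the network or the leader. It works from every initial state, on every fixed directed graph in which the leader reaches all followers. If the bits are $O(h)$ old and any sensor dead zone is $O(h^{n+1})$, the $k$th derivative of the tracking error eventually becomes $O(h^{n+1-k})$ for $0\le k\le n+1$. For constant $h$, the controller is time-invariant and keeps the errors bounded under any bounded delay. If $h$ decreases to zero on a common schedule and the sensing is refined accordingly, tracking is asymptotically exact at any prescribed rate, with bounded adaptive gains. The powers of $h$ are optimal even for real-valued sensing. No well-posed deterministic controller can guarantee finite-time tracking from the sign alone.

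## 1. Introduction

In a leader-follower multi-agent system (MAS), a group of followers must reproduce the motion of a leader that most of them cannot see. The task is hardest when the leader maneuvers, because its input then disturbs every tracking error. Yan and Fang (2019) proposed to estimate this input. Their followers run a signum-type input observer with an adaptive gain and pass its estimate to velocity and position observers. They track asymptotically, with no velocity sensors and no known bound on the input's rate of change. For a general input, the design needs an undirected graph, absolute positions, the exchange of several real-valued estimates, and the true input at the leader's neighbors.

Three lines of research bear on whether these demands can be lowered.

- *Distributed input observers and differentiators.* Yan, Yang and Fang (2022) treat agents of any order, still on undirected graphs and with the input sent to the leader's neighbors. Aldana-López et al. (2025) recover the leader's derivatives in finite time from its position on undirected graphs. Chen et al. (2024) do so on strongly connected directed graphs. Both of the latter designs exchange real numbers and use gains chosen from the graph and a known bound on the leader's maneuvers.

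- *Control without communication.* Linear consensus laws with fixed gains can lose stability as a network of high-order agents grows (Tegling, Bamieh and Sandberg, 2023). Stoorvogel, Saberi and Nojavanzadeh (2026) give an adaptive protocol that needs neither messages nor knowledge of the graph and achieves a prescribed accuracy under bounded disturbances. It uses real-valued measurements and requires relative degree one.

- *Control from binary information.* Signs of relative positions suffice for single integrators (De Persis, Liu and Cao, 2010; Chen, Lewis and Xie, 2011) and for strictly passive agents (Jafarian and De Persis, 2015). Protocols with binary-valued communication estimate the neighbors' states from thresholded noisy transmissions, while each agent uses its own real-valued state (arXiv:2503.10062; arXiv:2503.15955). For a single undisturbed linear plant, Kreisselmeier (1996) uses the sign of the output to bring a saturated sensor back into its range.

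In the observer of Yan and Fang, the signum term is what cancels the leader's maneuvers. This suggests discarding everything else. Can a follower reconstruct the leader's input, and track the leader, if all it ever learns is the sign of its neighborhood position error?

Cycles are the main obstacle. The neighbors' inputs affect a follower's measurement as strongly as its own input does, so it cannot dominate them as it would a disturbance. A high-order tracker also overshoots, and overshoot can be amplified on each trip around a cycle. A bit does not reveal how large these effects have become.

This paper answers the question affirmatively and makes two contributions.

First, we give one controller for integrator chains of each order $n$. It works on every fixed leader-rooted directed graph and for every leader with a Lipschitz input (Theorem 3.6). For a constant time scale $h$, its ultimate error is polynomial in the graph's hitting time and in the sensing delay, although it knows neither. If the time scale and the sensor imperfections shrink together, tracking is asymptotically exact. The key property is that the observer overshoots by only a small fraction of a large error, whatever bits it receives. A maximum principle then controls the whole network.

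Second, we show that the orders of accuracy in $h$ cannot be improved, and that a well-posed deterministic controller cannot turn the convergence into finite-time convergence (Section 4).

Several ingredients are borrowed. The observer-plus-controller architecture is that of Yan and Fang (2019). Adapting a step size from repeated bits comes from adaptive delta modulation (Jayant, 1970) and is related to quantizer zooming (Brockett and Liberzon, 2000). Rescaling errors by a varying gain follows Praly (2003). Maximum norms weighted by hitting times are standard for asynchronous iterations (Bertsekas and Tsitsiklis, 1989). The accuracy orders are those familiar from high-order sliding modes with real-valued measurements (Levant, 2003).

Section 2 fixes the notation. Section 3 presents the controller and proves its convergence. Section 4 establishes the limits, Section 5 gives an example, and Section 6 concludes.

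## 2. Notation

The leader is node $0$ and the followers are nodes $1,\dots,N$. A weight $a_{ij}>0$ means that follower $i$ senses agent $j$, and otherwise $a_{ij}=0$. The graph is *leader-rooted* if every follower is joined to the leader by a chain of such relations. We normalize the weights so that $\sum_{j=0}^N a_{ij}=1$, which changes no sign that a follower measures.

For an order $n\ge1$, set
$$m=n+1,\qquad p=21n,\qquad c_k=\binom nk .$$
The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line. Differential inequalities hold almost everywhere.

**Lemma 2.1.** *On a leader-rooted graph there are finite numbers $P_0=0$ and $P_1,\dots,P_N\ge1$ such that*
$$P_i=1+\sum_{j=0}^N a_{ij}P_j,\qquad i=1,\dots,N. \tag{1}$$

**Proof:** Let $P_i$ be the expected number of steps that the Markov chain with transition probabilities $a_{ij}$ takes from $i$ to $0$. It is finite because $0$ is accessible from every state. Conditioning on the first step gives (1). ∎

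We call $P=\max_iP_i$ the *hitting time* of the graph. Define the $n\times n$ matrices $\Lambda=\operatorname{diag}(1,\dots,n)$ and $F$, where $(Fv)_k=v_{k+1}-c_kv_1$ and $v_{n+1}=0$.

**Lemma 2.2.** *There is a norm $\|\cdot\|$ on $\mathbb R^n$ for which $\|F+I\|\le1/2$ and $\|\Lambda\|\le2n-1$. The same bounds hold for $F^\top+I$ and $\Lambda$ in the dual norm $\|\cdot\|_*$.*

**Proof:** Identify $v$ with the polynomial
$$V(s)=\sum_{k=1}^nv_ks^{n-k}=\sum_{j=0}^{n-1}\gamma_j(s+1)^j,$$
and put $\|v\|=\sum_j2^{-j}|\gamma_j|$. The matrix $F+I$ acts as multiplication by $s+1$ modulo $(s+1)^n$, so its norm is at most $1/2$. The matrix $\Lambda$ acts as $V\mapsto nV-s\,dV/ds$. It sends $(s+1)^j$ to $(n-j)(s+1)^j+j(s+1)^{j-1}$, whose norm is $(n+j)2^{-j}$. Hence $\|\Lambda\|\le 2n-1$. The last statement follows by duality. ∎

We also use the elementary fact that, in any norm, $\theta'=-a\theta+\omega$ with scalar $a$ implies $\|\theta\|'\le-a\|\theta\|+\|\omega\|$.

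## 3. One-bit Leader-follower Tracking

### 3.1 Problem Formulation and Proposed Algorithm

The agents have scalar positions and obey
$$x_0^{(n)}=u_0,\qquad x_i^{(n)}=\beta_iu_i+f_i(t),\quad i=1,\dots,N. \tag{2}$$
The constants $\beta_i>0$ and the disturbances $f_i$ are unknown. Write $\underline\beta=\min_i\beta_i$ and $\bar\beta=\max_i\beta_i$. The model of Yan and Fang (2019) is the case $n\in\{1,2\}$, $\beta_i=1$, $f_i=0$.

**Assumption 3.1.** *The functions $u_0$ and $f_i$ are Lipschitz, and $|\dot u_0-\dot f_i|\le w$ for an unknown constant $w$.*

Let $e_i=x_i-x_0$. The neighborhood error of follower $i$ is
$$\zeta_i=\sum_{j=0}^Na_{ij}(x_i-x_j)=e_i-\sum_{j=1}^Na_{ij}e_j .$$
The follower does not measure $\zeta_i$. Its only information is a bit $y_i(t)\in\{-1,1\}$, which is right-continuous and switches finitely often on bounded intervals.

The design uses a *time scale* $h$. This is a positive, nonincreasing $C^1$ function with $\dot h(t)\to0$, common to all followers. It may be constant.

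**Assumption 3.2.** *There are unknown constants $L\ge1$ and $\nu\ge0$ with the following property. For every follower $i$ and every sufficiently large $t$, there is an $s\in[t-Lh(t),t]$ such that*
$$y_i(t)\,\zeta_i(s)\ge-\nu h(s)^{n+1}.$$

Thus the bit is the sign of a recent value of $\zeta_i$, except inside a dead zone, where it is arbitrary. This covers asynchronous sampling, varying delays, bounded noise and hysteresis. For a follower with one neighbor, the bit says which of the two is ahead.

We begin the design with the adaptive gain. Define the clock
$$\tau(t)=\int_0^t\frac{ds}{h(s)} .$$
Let $A_i(\tau)$ be the time on this clock since $y_i$ last switched, or since the start if it has not switched. A long run of equal bits suggests that the gain is too small. The gain variable $\kappa_i$ records the longest run and forgets it slowly:
$$\kappa_i(\tau)^4=\sup_{0\le s\le\tau}\Big\{(1+A_i(s))^4-(\tau-s)\Big\}. \tag{3}$$
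In other words, $\kappa_i^4$ decreases at unit rate except when $1+A_i$ pushes $\kappa_i$ upward.

Next, fix any $g>0$. Follower $i$ runs the observer
$$\dot{\hat x}_{i,k}=\hat x_{i,k+1}-c_k\,g\,h^{n-k}\kappa_i^{\,p-3k}\,y_i,\qquad k=0,\dots,n, \tag{4}$$
where $\hat x_{i,n+1}=0$. The variable $\hat x_{i,0}$ is the position estimate, and $\hat x_{i,n}$ is the input estimate. The same bit drives all of them.

Finally, the follower integrates its own input and steers the result toward the observer:
$$\xi_i^{(n)}=u_i,\qquad u_i=\hat x_{i,n}-\sum_{k=0}^{n-1}c_k\,h^{k-n}\big(\xi_i^{(k)}-\hat x_{i,k}\big). \tag{5}$$
The initial values in (4) and (5) are arbitrary. The input $u_i$ is locally Lipschitz. Since $\kappa_i\le1+\tau$, no finite escape is possible. With sampled bits, the closed loop is therefore well defined for all time.

The observer estimates
$$\rho_i=\xi_i-e_i/\beta_i ,$$
which is the leader's position in the follower's own coordinates. By (2), $\rho_i^{(n)}=(u_0-f_i)/\beta_i$. This is exactly the input that the follower needs in order to move with the leader.

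### 3.2 Convergence Analysis

We first study one follower under an *arbitrary* bit signal, and drop the index $i$. Signals are regarded as functions of $\tau$, and a prime denotes $d/d\tau=h\,d/dt$. Put
$$\lambda=-\dot h\ge0,\qquad \sigma=\beta gh^m,\qquad W=\frac{w}{\beta g}.$$
Then $h'/h=-\lambda$ and $\sigma'/\sigma=-m\lambda$.

By (3), $\kappa^4+\tau$ is the running maximum of $(1+A)^4+\tau$. The latter function has locally bounded slope and only downward jumps. Hence $\kappa$ is locally Lipschitz, and
$$\kappa\ge1+A,\qquad \kappa'/\kappa\ge-\tfrac14\kappa^{-4}. \tag{6}$$

For $k=0,\dots,n$, define the scaled estimation and control errors
$$z_k=\beta h^k(\hat x_k-\rho^{(k)}),\qquad \chi_k=\beta h^k(\xi^{(k)}-\hat x_k).$$
They satisfy
$$h^ke^{(k)}=z_k+\chi_k. \tag{7}$$
Let $z_m=-\beta h^m\rho^{(m)}$, so that $|z_m|\le W\sigma$. Equations (4) and (5) give
$$z_k'=z_{k+1}-c_k\sigma\kappa^{p-3k}y-k\lambda z_k,\qquad 0\le k\le n, \tag{8}$$
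$$\chi_k'=\chi_{k+1}+c_k\sigma\kappa^{p-3k}y-k\lambda\chi_k,\quad 0\le k<n,\qquad \chi_n=-\sum_{k<n}c_k\chi_k. \tag{9}$$

We compare these errors with a slowly shrinking bound, which appears only in the analysis. Call a locally Lipschitz function $K(\tau)$ an *envelope at level $Q$* if

- (E1) $K\ge Q$ and $K^{p+1}\ge W^2$;
- (E2) $(K^4)'\ge\lambda K^4-\frac1{16}$, or equivalently $\frac{d}{dt}(hK^4)\ge-\frac1{16}$;
- (E3) $|z_k(0)|\le\sigma(0)K(0)$ and $|\chi_k(0)|\le\sigma(0)K(0)$ for $0\le k\le n$.

Its *radius* is $R=\sigma K^{p+1}$. From (E2) and $(p+1)/4-m\ge n$, we obtain
$$\frac{K'}{K}\ge\frac\lambda4-\frac{K^{-4}}{64},\qquad \frac{R'}{R}\ge n\lambda-CK^{-4}. \tag{10}$$

In the next three lemmas, $K$ is an envelope whose level $Q$ exceeds a sufficiently large constant depending only on $n$.

The equation $z_0'=z_1-\sigma\kappa^py$ shows that the position estimate moves under a relay term and a drift $z_1$. The first lemma shows that the drift is small.

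**Lemma 3.3.** *If $|z_0|\le R$ and $\kappa\le2K$ on $[0,\tau_1]$, then $|z_k|\le CR/K^2$ on $[0,\tau_1]$ for $1\le k\le n$.*

**Proof:** Put
$$J=K^{(p+1)/(p+3)},\qquad \mu=\max\{\kappa,J\},\qquad S=R(\mu/J)^{6n}.$$
Then $R=\sigma J^{p+3}$, $Q^{1/2}\le J\le\mu\le2K$, and $S\ge R$. By (6) and (10),
$$\mu'/\mu\ge-\tfrac14\mu^{-4}. \tag{11}$$

For $k=1,\dots,n$, define $v_k=\mu^{3k}z_k$ and $\theta_k=v_k-c_kz_0$. From (8),
$$\theta'=\mu^{-3}Fv+\Big(\frac{3\mu'}{\mu}-\lambda\Big)\Lambda v+\omega,$$
where, with $\delta_{kn}$ the Kronecker symbol,
$$\omega_k=-c_k\sigma y\big(\mu^{3k}\kappa^{p-3k}-\kappa^p\big)+\delta_{kn}\,\mu^{3n}z_m .$$

The first term of $\omega_k$ vanishes when $\mu=\kappa$. Otherwise $\kappa<J=\mu$, and its modulus is at most $c_k\sigma J^p=c_k\mu^{-3}R$.

For the second term, (E1) gives $W\le J^{(p+3)/2}\le J^{p+3-3m}$. Since $3m\le6n$,
$$\mu^{3n}|z_m|\le\mu^{-3}(\mu/J)^{3m}\sigma J^{p+3}\le\mu^{-3}S.$$
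Thus $\|\omega\|\le C\mu^{-3}S$. Also $\|v-\theta\|\le C|z_0|\le CS$. Lemma 2.2 now yields
$$\|\theta\|'\le\mu^{-3}\Big(-\tfrac12\|\theta\|+CS\Big)+(2n-1)\Big(\frac{3|\mu'|}{\mu}+\lambda\Big)\big(\|\theta\|+CS\big).$$
Hence there is a $\Gamma$, depending only on $n$, such that wherever $\|\theta\|\ge\Gamma S$,
$$(\log\|\theta\|)'\le-\tfrac14\mu^{-3}+6n\frac{|\mu'|}{\mu}+2n\lambda. \tag{12}$$

On the other hand, $S=\sigma K^q\mu^{6n}$ with $q=(p+1)\big(1-\frac{6n}{p+3}\big)$. Note that $q\ge15n+1\ge4(2n+m)$. By (10),
$$(\log S)'\ge 6n\frac{\mu'}{\mu}+\Big(\frac q4-m\Big)\lambda-CK^{-4}\ge6n\frac{\mu'}{\mu}+2n\lambda-C\mu^{-4}. \tag{13}$$

Subtract (13) from (12). The terms in $\lambda$ cancel, and so do the terms in $\mu'$ when $\mu$ increases. When $\mu$ decreases, we use (11). Wherever $\|\theta\|\ge\Gamma S$, this gives
$$\Big(\log\frac{\|\theta\|}{S}\Big)'\le-\tfrac14\mu^{-3}+C\mu^{-4}<0,$$
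because $\mu\ge Q^{1/2}$ is large.

At $\tau=0$ we have $\kappa=1$ and $\mu=J$, so (E3) gives $\|\theta\|\le C\sigma K^{3n+1}\le CS$. After enlarging $\Gamma$, we conclude that $\|\theta\|\le\Gamma S$ on $[0,\tau_1]$. For $k\ge1$ it follows that
$$|z_k|\le C\mu^{-3}S=CR\,\mu^{6n-3}J^{-6n}\le CR\,K^{-3+12n/(p+3)}\le CR/K^2 .$$
∎

The second lemma removes the hypothesis on $\kappa$. It also shows that, during a run of equal bits, the estimate can barely move against the relay term.

**Lemma 3.4.** *If $|z_0|\le R$ on $[0,\tau_1]$, then $\kappa\le2K$ on $[0,\tau_1]$. Moreover, if $0\le s\le\tau\le\tau_1$ and $y$ equals a constant $\bar y$ on $[s,\tau)$, then*
$$R(s)\le\Big(1+\frac CQ\Big)R(\tau),\qquad \bar y\,\big(z_0(\tau)-z_0(s)\big)\le\frac{C}{Q}R(\tau). \tag{14}$$

**Proof:** Let $\tau_2$ be the supremum of the times in $[0,\tau_1]$ up to which $1+A\le2K$. Since $A$ never jumps upward, this inequality holds on all of $[0,\tau_2]$. By (E2), $16K^4+\tau$ is nondecreasing. Definition (3) therefore gives $\kappa\le2K$ on $[0,\tau_2]$, and Lemma 3.3 applies there.

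Let $y=\bar y$ on $[s,\tau)$, with $\tau\le\tau_2$. For $\alpha\in[s,\tau)$ we have $A(\alpha)\ge\alpha-s$, so $K(\alpha)\ge\max\{Q,(\alpha-s)/2\}$. Hence
$$\int_s^\tau K^{-2}\,d\alpha\le\int_0^\infty\max\{Q,\alpha/2\}^{-2}\,d\alpha=\frac4Q .$$
Together with (10), this gives $R(\alpha)\le(1+C/Q)R(\tau)$ on $[s,\tau]$. Lemma 3.3 then gives $\int_s^\tau|z_1|\,d\alpha\le CR(\tau)/Q$. Integrating (8) with $k=0$ yields
$$\bar y\,\big(z_0(\tau)-z_0(s)\big)+\int_s^\tau\sigma\kappa^p\,d\alpha\le\frac CQR(\tau). \tag{15}$$
This proves (14) for $\tau\le\tau_2$.

It remains to show that $\tau_2=\tau_1$. Take $\tau=\tau_2$ and $s=\tau-A(\tau)$. Use $\kappa(\alpha)\ge1+\alpha-s$, the monotonicity of $\sigma$, and $|z_0|\le R$. For large $Q$, (15) implies
$$\sigma(\tau)\,\frac{(1+A(\tau))^{p+1}-1}{p+1}\le4R(\tau).$$
Since $p\ge21$, it follows that at $\tau_2$,
$$(1+A)^{p+1}\le(4p+5)K^{p+1}\le(3K/2)^{p+1}.$$
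The function $K$ is continuous, and $A$ grows at rate at most one. So $1+A\le2K$ persists beyond $\tau_2$, which forces $\tau_2=\tau_1$. ∎

The third lemma shows that the follower stays close to its observer.

**Lemma 3.5.** *If $|z_0|\le R$ on $[0,\tau_1]$, then on that interval*
$$|z_0'|\le CR/Q,\qquad |\chi_k|\le CR/Q\quad(0\le k\le n).$$

**Proof:** Lemma 3.4 gives $\sigma\kappa^p\le2^pR/Q$. The bound on $z_0'$ follows from (8) and Lemma 3.3.

Put $\eta_k=\chi_{n-k}$ for $k=1,\dots,n$. Since $c_k=c_{n-k}$, equation (9) reads
$$\eta'=F^\top\eta+\lambda(\Lambda-nI)\eta+\tilde\omega,\qquad \|\tilde\omega\|_*\le CR/Q .$$
By Lemma 2.2,
$$\|\eta\|_*'\le\big(-\tfrac12+(n-1)\lambda\big)\|\eta\|_*+CR/Q.$$
With (10) and large $Q$, we obtain
$$\big(\|\eta\|_*/R\big)'\le-\tfrac14\|\eta\|_*/R+C/Q .$$
By (E3), the initial value of $\|\eta\|_*/R$ is at most $C/Q$, so this ratio remains at most $C/Q$. The bound for $\chi_n$ follows from (9). ∎

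None of these lemmas used the meaning of the bit. We now bring in the sensors and the graph to obtain the main result.

**Theorem 3.6.** *Consider the MAS (2) on a fixed leader-rooted directed graph with hitting time $P$. Let $g>0$, let $h$ be a time scale, and suppose that Assumptions 3.1 and 3.2 hold. Apply the controller (3)–(5), and set*
$$E=C_n\left[\bar\beta g\,(LP)^{21n+1}+\frac{\bar\beta\,w^2}{\underline\beta^2g}+P\nu\right],$$
*where $C_n$ is a constant depending only on $n$. For every solution there is a finite $T$ such that, for all $t\ge T$ and all followers $i$,*
$$|e_i^{(k)}(t)|\le E\,h(t)^{n+1-k},\qquad k=0,\dots,n+1, \tag{16}$$
$$|\beta_i\hat x_{i,n}(t)+f_i(t)-u_0(t)|\le E\,h(t). \tag{17}$$
*For $k=n+1$, (16) holds almost everywhere. The gains $\kappa_i$ and the input rates $\dot u_i$ are bounded.*

**Proof:** *Step 1: a common radius.* Let $C_0$ be a large constant depending only on $n$, and define $Q$ by
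$$Q^{p+1}=(C_0LP)^{p+1}+\Big(\frac{w}{\underline\beta g}\Big)^2+\frac{4P\nu}{\bar\beta g}.$$
Choose $t_0$ so that, for $t\ge t_0$, the condition of Assumption 3.2 holds and
$$(\bar\beta/\underline\beta)^{4/(p+1)}Q^4\,|\dot h|\le\tfrac1{16}.$$
For $T>t_0$, put
$$R=gh^m\max\left\{\bar\beta Q^{p+1},\ \underline\beta\Big(\frac{\max\{T-t,0\}}{16h}\Big)^{(p+1)/4}\right\},\qquad K_i=\Big(\frac R{\sigma_i}\Big)^{1/(p+1)} .$$
Then $K_i$ satisfies (E1), and
$$\nu h^m\le\frac{R}{4P}. \tag{18}$$
Furthermore,
$$hK_i^4=\max\left\{\Big(\frac{\bar\beta}{\beta_i}\Big)^{4/(p+1)}Q^4h,\ \Big(\frac{\underline\beta}{\beta_i}\Big)^{4/(p+1)}\frac{\max\{T-t,0\}}{16}\right\}.$$
For $t\ge t_0$, both entries have time derivative at least $-1/16$. For large $T$, the second entry is the larger one on $[0,t_0]$. Hence (E2) holds.

Fix a solution, and let $\tau_0=\tau(t_0)$. As $T\to\infty$, both $R$ and $K_i$ tend to infinity uniformly on $[0,\tau_0]$. We can therefore fix $T$ so that (E3) holds for every follower and
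$$|z_{i,0}|\le\frac R{4P}\quad\text{on }[0,\tau_0]. \tag{19}$$
Every $K_i$ is now an envelope at level $Q$, and all these envelopes have the same radius $R$.

*Step 2: a maximum principle.* We claim that
$$|z_{i,0}(\tau)|<\frac{P_i}{P}R(\tau)\qquad\text{for all }i\text{ and all }\tau\ge0. \tag{20}$$
Suppose not. Let $\tau_1>\tau_0$ be the first time at which equality occurs, say for follower $i$, and write $R_1=R(\tau_1)$. The two signs are symmetric, so assume $z_{i,0}(\tau_1)=P_iR_1/P$. On $[0,\tau_1]$, Lemmas 3.3–3.5 apply to every follower.

Let $s$ be the smallest time in $[\tau_0,\tau_1]$ such that $y_i=1$ on $[s,\tau_1)$. This interval may be empty. By (14),
$$z_{i,0}(\tau_1)\le z_{i,0}(s)+\frac CQR_1,\qquad R(s)\le\Big(1+\frac CQ\Big)R_1. \tag{21}$$
If $s=\tau_0$, then (19) and (21) give $z_{i,0}(\tau_1)\le(\frac1{4P}+\frac CQ)R_1$. For large $C_0$ this is less than $R_1/P$, which contradicts $P_i\ge1$.

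If $s>\tau_0$, then $y_i=-1$ just before $s$. Because $h$ is nonincreasing, the interval $[t-Lh(t),t]$ has length at most $L$ on the clock $\tau$. Assumption 3.2 thus provides a time $r\ge0$ in $[s-2L,s]$ with $\zeta_i(r)\le\nu h^m(r)$. At that time,
$$e_i\le\sum_{j=1}^Na_{ij}e_j+\nu h^m .$$
Substitute $e_j=z_{j,0}+\chi_{j,0}$, and use $z_{j,0}\le P_jR/P$, Lemma 3.5, (18) and (1). This gives
$$z_{i,0}(r)\le\Big(\frac{P_i-1}{P}+\frac1{4P}+\frac CQ\Big)R(r). \tag{22}$$

Since $L\le Q$, inequalities (10) and (21) give $R\le(1+C/Q)R_1$ on $[r,s]$. Lemma 3.5 then gives
$$z_{i,0}(s)\le z_{i,0}(r)+\frac{CL}{Q}R_1.$$
Combining this with (21) and (22), we obtain
$$z_{i,0}(\tau_1)\le\Big(\frac{P_i}{P}-\frac3{4P}+\frac{CL}{Q}\Big)R_1 .$$
As $Q\ge C_0LP$, the right side is less than $P_iR_1/P$ for large $C_0$. This contradiction proves (20).

*Step 3: the error bounds.* By (20), the three lemmas hold for all time. Hence $|z_{i,k}|+|\chi_{i,k}|\le CR$ for $0\le k\le n$, and $\kappa_i\le2K_i$.

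For $t\ge T$, we have $R=\bar\beta gQ^{p+1}h^m$, and $K_i$ is constant. Thus $\kappa_i$ is bounded, and (7) gives (16) for $k\le n$. Inequality (17) follows from
$$z_{i,n}=h^n(\beta_i\hat x_{i,n}+f_i-u_0).$$

Finally,
$$h^me_i^{(m)}=(z_{i,n}+\chi_{i,n})'+n\lambda(z_{i,n}+\chi_{i,n}).$$
For $t\ge T$ we have $\lambda\le1$, $|z_{i,m}|\le R$ and $\sigma_i\kappa_i^p\le CR$. By (8) and (9), the right side is at most $CR$ in modulus, which proves (16) for $k=m$. Since $\beta_i\dot u_i=e_i^{(m)}+\dot u_0-\dot f_i$, the input rates are bounded. ∎

**Remark 1.** The controller uses no information about the graph, the leader, the input gains or the sensors. The constant $E$ is independent of the initial state, and it depends on the graph only through $P$. Compared with Yan and Fang (2019) and Yan, Yang and Fang (2022), the design removes the messages, the absolute positions, the transmission of $u_0$ and the symmetry of the graph. Compared with Aldana-López et al. (2025) and Chen et al. (2024), it removes the messages, the known bound and the graph-dependent tuning. It gives up their finite-time convergence, for the reason shown in Theorem 4.2. Compared with the communication-free protocol of Stoorvogel, Saberi and Nojavanzadeh (2026), it allows any relative degree and needs only one bit, although it is restricted to integrator chains. •

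**Remark 2.** The input $u_i$ depends only on $\hat x_{i,n}$ and the differences $\xi_i^{(k)}-\hat x_{i,k}$ for $k<n$. These variables obey a closed system of equations. The controller can therefore be realized with $n+1$ real states, a timer and the peak detector (3). •

### 3.3 Special Cases and Extensions

A constant time scale gives a time-invariant controller, which needs no common schedule.

**Corollary 3.7.** *Let the graph be fixed and leader-rooted, let Assumption 3.1 hold, and fix any constant $h>0$. Suppose that, from some time on, each bit is the sign of a measurement of $\zeta_i$ with age at most $\Delta$ and error at most $\delta$. Whatever the finite values of $\Delta$ and $\delta$, the bounds (16) and (17) eventually hold with $L=\max\{1,\Delta/h\}$ and $\nu=\delta/h^{n+1}$.*

**Proof:** Assumption 3.2 holds with these constants. ∎

A decreasing time scale gives exact tracking.

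**Corollary 3.8.** *Let $\varrho$ be any positive, continuous, nonincreasing function, and take $h(t)=\int_t^\infty e^{-s}\varrho(s)\,ds$. On a fixed leader-rooted graph, under Assumptions 3.1 and 3.2 for this $h$, every solution satisfies*
$$|x_i^{(k)}(t)-x_0^{(k)}(t)|\le\varrho(t),\qquad k=0,\dots,n,$$
*for all large $t$. If $\beta_i=1$ and $f_i=0$, the same bound holds for the input estimation error $\hat x_{i,n}-u_0$.*

**Proof:** The function $h$ is a time scale, and $h(t)\le e^{-t}\varrho(t)$. Apply Theorem 3.6. ∎

Much of the literature assumes that the leader's input is bounded, with no condition on its rate of change. That setting is also covered.

**Corollary 3.9.** *Let $n\ge2$, and replace Assumption 3.1 by the condition that $u_0$ and all $f_i$ are measurable and bounded. Let each follower run the controller of order $n-1$ and apply the time derivative of its output as $u_i$. On a fixed leader-rooted graph, if Assumption 3.2 holds with the exponent $n$ in place of $n+1$, then the inputs $u_i$ are bounded and*
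$$e_i^{(k)}(t)=O\big(h(t)^{n-k}\big)\quad\text{as }t\to\infty,\qquad k=0,\dots,n-1.$$

**Proof:** Let $\tilde u_i$ be the output of that controller. Its derivative can be computed from the controller's states, the bit, $h$ and $\dot h$. Integrating (2) once gives $x_i^{(n-1)}=\beta_i\tilde u_i+\tilde f_i$, where $\tilde f_i$ and $x_0^{(n-1)}$ are Lipschitz. Apply Theorem 3.6 with order $n-1$. ∎

**Remark 3.** The proof of Theorem 3.6 uses the graph only through the inequality $P_i\ge1+\sum_ja_{ij}P_j$ at the instant $r$. The normalized weights may therefore vary arbitrarily in time, provided that one constant nonnegative vector $(P_i)$ satisfies this inequality throughout. For example, suppose that the weights on a fixed leader-rooted spanning tree of depth $D$ stay at least $a>0$, while all other edges appear and disappear freely. Then $P_i=(2/a)^D\big(1-(a/2)^{D_i}\big)$ is such a vector, where $D_i$ is the depth of node $i$ in the tree. •

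## 4. Limits of Achievable Tracking

The graph condition in Theorem 3.6 is necessary, since a follower that the leader does not reach moves independently of it. This section examines the accuracy and the type of convergence. Throughout, $\beta_i=1$, $f_i=0$ and $w>0$.

We first show that richer measurements and messages do not improve the powers of $h$.

**Theorem 4.1.** *Consider the directed path $0\to1\to\dots\to N$, for which $P=N$. Let $h$ be constant. Suppose that each follower receives its real-valued relative position, and arbitrary messages from its predecessor, with delay $Lh$. For any deterministic causal agents and any $k\in\{0,\dots,n\}$, there is a leader with $|\dot u_0|\le w$ such that*
$$\limsup_{t\to\infty}|e_N^{(k)}(t)|\ge\frac{w\,(LPh)^{n+1-k}}{(n+1-k)!}.$$

**Proof:** Put $H=LPh$. By induction along the path, $x_N^{(k)}(t)$ is determined by the leader's motion up to time $t-H$.

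Suppose that the leader has been fixed on $[0,jH]$. Continue it on the next interval of length $H$ with either $\dot u_0=w$ or $\dot u_0=-w$. At time $(j+1)H$, both choices give the same value of $x_N^{(k)}$. Their values of $x_0^{(k)}$ differ by $2wH^{m-k}/(m-k)!$. One choice therefore gives an error of at least half this amount. Make that choice and repeat. ∎

In particular, the delay must tend to zero for exact tracking, as it does in Corollary 3.8. The position error must also grow at least like $(LP)^{n+1}$. Theorem 3.6 achieves polynomial growth, but with the larger exponent $21n+1$.

**Remark 4.** For constant $h$, the term $P\nu$ in $E$ is sharp up to a constant factor for the position error. Take a solution with exact sampled signs, and shift each follower by $P_i\nu h^m$. By (1), every $\zeta_i$ shifts by $\nu h^m$. The same bits then remain admissible under Assumption 3.2 and produce the same inputs. In one of the two solutions, the upper limit of the largest position error is at least $P\nu h^m/2$. •

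Corollary 3.8 allows any rate of convergence. The next result shows that convergence cannot be completed in finite time, even with a perfect comparator. Call a controller *well-posed* if every admissible leader yields a unique closed-loop solution whose restriction to each interval $[0,t]$ depends only on the leader's motion on that interval.

**Theorem 4.2.** *Let a single follower observe $\operatorname{sgn}(x_1-x_0)\in\{-1,0,1\}$ continuously and without delay. Let its input be a deterministic causal function of this signal, and suppose that the controller is well-posed. Then there is a leader with $|\dot u_0|\le w$ for which $x_1(t)\ne x_0(t)$ at arbitrarily large times.*

**Proof:** Suppose that the leader has been fixed on $[0,t_j]$. Consider the two continuations $\dot u_0=w$ and $\dot u_0=-w$.

If both gave $x_1=x_0$ on $[t_j,\infty)$, the two sign signals would agree for all time. The follower's two trajectories would then agree, and so would the two leaders, which is false.

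Hence one continuation gives $x_1(t)\ne x_0(t)$ at some $t\ge t_j$. Keep it until $t_{j+1}=t+1$, and repeat. ∎

This does not conflict with finite-time sliding-mode results in the sense of Filippov. There, the signum term takes intermediate values during sliding and so carries a real number.

## 5. Illustrative Example

We apply the results analytically to the second-order example of Yan and Fang (2019); no simulation is reported. Five followers form an undirected ring with equal weights, and follower 1 also senses the leader. The leader's input is $u_0=\sin(0.2\pi t)$, so $w=0.2\pi$. Solving (1) gives
$$(P_1,\dots,P_5)=(11,15,17,17,15).$$

For $n=2$, write $d_i=gh^2\kappa_i^{42}$ and $\epsilon_i=1/(h\kappa_i^3)$. The observer (4) becomes
$$\dot{\hat x}_{i,0}=\hat x_{i,1}-d_iy_i,\qquad \dot{\hat x}_{i,1}=\hat x_{i,2}-2\epsilon_id_iy_i,\qquad \dot{\hat x}_{i,2}=-\epsilon_i^2d_iy_i,$$
and the control law (5) becomes
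$$u_i=\hat x_{i,2}-h^{-2}(\xi_i-\hat x_{i,0})-2h^{-1}(\dot\xi_i-\hat x_{i,1}),\qquad \ddot\xi_i=u_i .$$

Suppose first that each follower samples one exact sign every $h$ seconds, with its own phase. The ultimate position, velocity and input errors are then $O(h^3)$, $O(h^2)$ and $O(h)$.

Suppose next that $h(t)=e^{-t}$ and that the sampling instants satisfy $t_{j+1}=t_j+h(t_j)$. Assumption 3.2 holds with $L=3$ and $\nu=0$. The three errors are then $O(e^{-3t})$, $O(e^{-2t})$ and $O(e^{-t})$.

If the ring is made one-directional, the hitting time becomes $P=10$, and the same controller gives the same orders. The constants in these bounds are very large. They establish convergence but are not a guide to practical tuning.

## 6. Conclusion

This paper showed that one bit per follower is enough for input-observer-based tracking. For integrator chains of any order and a leader with a Lipschitz input, a single communication-free controller works on every fixed leader-rooted directed graph. At a fixed time scale it attains the optimal order of accuracy in that time scale. When the time scale and the sensor imperfections vanish together, it tracks exactly at any prescribed asymptotic rate.

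Three questions remain open. The exponent of the hitting time in the position error lies between $n+1$ and $21n+1$, and the dependence on $w$ lies between linear and quadratic. The theorem does not impose a prescribed actuator limit during transients. Finally, the proof does not cover arbitrary switching among leader-rooted graphs.

## References

Aldana-López, R., Gómez-Gutiérrez, D., Usai, E., and Haimovich, H. (2025). Exact leader estimation: A new approach for distributed differentiation. *International Journal of Robust and Nonlinear Control*. arXiv:2502.09529.

Bertsekas, D. P., and Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Brockett, R. W., and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7), 1279–1289.

Chen, G., Lewis, F. L., and Xie, L. (2011). Finite-time distributed consensus via binary control protocols. *Automatica*, 47(9), 1962–1968.

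Chen, W., Du, H., Li, S., and Yu, X. (2024). Arbitrary-order distributed finite-time differentiator for multi-agent systems. arXiv:2406.07031.

*Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication* (2025). arXiv:2503.15955.

De Persis, C., Liu, H., and Cao, M. (2010). Control of one-dimensional guided formations using coarse information. arXiv:1004.1095.

Jafarian, M., and De Persis, C. (2015). Formation control using binary information. *Automatica*, 53, 125–135.

Jayant, N. S. (1970). Adaptive delta modulation with a one-bit memory. *Bell System Technical Journal*, 49(3), 321–342.

Kreisselmeier, G. (1996). Stabilization of linear systems in the presence of output measurement saturation. *Systems & Control Letters*, 29(1), 27–30.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control*, 76(9–10), 924–941.

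*One-bit consensus of controllable linear multi-agent systems with communication noises* (2025). arXiv:2503.10062.

Praly, L. (2003). Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. *IEEE Transactions on Automatic Control*, 48(6), 1103–1108.

Stoorvogel, A. A., Saberi, A., and Nojavanzadeh, D. (2026). Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523.

Tegling, E., Bamieh, B., and Sandberg, H. (2023). Scale fragilities in localized consensus dynamics. *Automatica*, 153, 111046.

Yan, C., and Fang, H. (2019). Observer-based distributed leader-follower tracking control: A new perspective and results. arXiv:1904.00338.

Yan, C., Yang, T., and Fang, H. (2022). High-order leader-follower tracking control under limited information availability. arXiv:2207.05284.
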